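# Approximating graph cut segmentation with connectivity priors: factor two and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

*Vicente, Kolmogorov and Rother proposed minimizing a submodular pairwise energy under the constraint that two given pixels are joined by a foreground path of width δ. They proved the problem NP-hard and gave a heuristic, DijkstraGC. We study how well the problem can be approximated on a 2D grid with 4-connected paths and a square brush. The answer depends on the radius ρ of the pairwise terms.*

*If ρ ≤ δ, a factor of 2+ε is achievable in polynomial time for every fixed ε > 0, and any factor below 2 would carry over to Vertex Cover. If ρ > δ, every constant factor is NP-hard to achieve. The algorithm also covers each single-click problem in the original experiments, where DijkstraGC can lose a factor of Ω(√n) on n pixels for general submodular weights. Our algorithm is of theoretical interest only.*

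## 1. Introduction

Graph cut segmentation [5] finds a global optimum, but it often removes the thin parts of an object. Vicente, Kolmogorov and Rother [17] let the user repair this with a click: the clicked pixel must be joined to the object by a foreground path, optionally of a prescribed width. The resulting problem is NP-hard. Their DijkstraGC heuristic was certified optimal on some examples, but has no general approximation guarantee. We ask what guarantee any efficient replacement could have.

**Width and neighborhood** The model has two length scales: the width δ of the path and the range ρ of the pairwise terms. If ρ > δ, a pairwise term can reach across the path, and we show that no constant factor is possible unless P = NP. If ρ ≤ δ, we achieve 2+ε and give a matching reduction from Vertex Cover. Beating factor 2 for Vertex Cover is hard under the Unique Games Conjecture [13], and NP-hard according to a recent preprint [15]. In particular, 2 is the threshold for the usual combination of an 8-neighborhood energy and a 4-connected path.

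**Our approach** A segmentation is infeasible when its background winds around one of the two seeds. We solve a linear program that packs closed walks winding M times, for a large constant M. If the packing is small, rounding gives a good solution. If it is large, we place marks on the packed walks so that most marks lie in an optimal foreground. Parametric maxflow turns the marks into a set that is worth fixing to foreground. The marks depend on the unknown optimum, but only through a constant number of choices in each ring around a seed. Dynamic programming searches over these choices.

**Related work** For arbitrary graphs, Duan gives an O(√n)-approximation for finding a path of minimum rooted cut cost [7], and an O(log n)-approximation for an undirected special case [8]. The closest planar result is the constant-factor algorithm of Kumar, Lokshtanov, Saurabh and Suri [14] for removing connected obstacles between two points. Their costs are additive. Our Theorem 3 allows a graph cut cost, under which a group of obstacles can be bought jointly or broken apart at a price.

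Several ingredients are borrowed. Bereg and Kirkpatrick [4] bound the loss from paying for repeated crossings of unit disks, and covering spaces are used for obstacle problems in [16]. We also use shifting [1], local-ratio accounting [3] and parametric maxflow [10]. Our lower bounds adapt the series-of-choices reductions known for labeled paths and obstacle removal [12, 9, 2] to pixel energies.

## 2. Problem formulation

Let $\mathcal V$ be a rectangular grid of $n$ pixels. We identify a segmentation with its foreground $X\subseteq\mathcal V$. Up to a constant, every submodular pairwise energy has the form

$$E(X)=\sum_{v\in X}a_v-\sum_{\{u,v\}\subseteq X}w_{uv},\qquad w_{uv}\ge0. \tag{1}$$

Coefficients are rational. We are given seeds $s\ne t$ and a *brush* $\mathcal Q_p\subseteq\mathcal V$ for each pixel $p$. Problem **P2** of [17] minimizes (1) under the following constraint.

**C2** *Some 4-connected path from $s$ to $t$ has $\mathcal Q_p\subseteq X$ at each of its pixels $p$.*

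Problem **P1** is the case $\mathcal Q_p=\{p\}$. If $X^*$ is optimal, we call a feasible $X$ an *α-approximation* when

$$E(X)-\min E\le\alpha\,(E(X^*)-\min E),$$

where $\min E$ is the unconstrained minimum. This notion ignores additive constants. For a nonnegative energy it implies $E(X)\le\alpha E(X^*)$.

Put $\mathcal Q^{-1}_q=\{p:q\in\mathcal Q_p\}$. An instance is *compatible* if every $\mathcal Q_q^{-1}$ is nonempty and 8-connected, and $\mathcal Q_u^{-1}\cup\mathcal Q_v^{-1}$ is 8-connected whenever $w_{uv}>0$. An 8-neighborhood energy is compatible with each of the three brushes used in the experiments of [17].

For integers $\delta,\rho\ge1$, let **P2**$(\delta,\rho)$ be the case in which $\mathcal Q_p=(p+\{0,\dots,\delta-1\}^2)\cap\mathcal V$ and $w_{uv}=0$ for $\|u-v\|_\infty>\rho$. Its instances are compatible when $\rho\le\delta$.

**Theorem 1.** *For every fixed $\varepsilon>0$, compatible instances of **P2** have a deterministic polynomial-time $(2+\varepsilon)$-approximation. This includes **P2**$(\delta,\rho)$ for all $\rho\le\delta$.*

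**Theorem 2.** *Fix $\delta,\rho\ge1$. The following hold even for nonnegative unary and Potts terms with $\min E=0$.*

*(a) A polynomial-time α-approximation for **P2**$(\delta,\rho)$ gives one for Vertex Cover.*

*(b) If $\rho>\delta$, then for every $\varepsilon\in(0,1)$ it is NP-hard to approximate **P2**$(\delta,\rho)$ within $2^{\log^{1-\varepsilon}n}$.*

**Obstacles** We prove Theorem 1 in a more general form. Let $T$ be a connected graph drawn without crossings on the sphere $\mathbb C\cup\{\infty\}$, with vertices $s=0$ and $t=\infty$. An *obstacle* $v\in V$ is a nonempty connected subgraph $R_v$ of $T$ avoiding $s$ and $t$. The energy has the form (1) on $V$, with $w_{uv}>0$ only if $R_u$ and $R_v$ meet.

A set $X\subseteq V$ is *feasible* if $\bigcup_{v\notin X}R_v$ does not separate $s$ from $t$ on the sphere. Equivalently, every closed walk in this union has winding number zero.

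**Theorem 3.** *For every fixed $\varepsilon>0$, minimizing (1) over feasible sets of obstacles has a deterministic polynomial-time $(2+\varepsilon)$-approximation.*

To deduce Theorem 1, assume $\varepsilon\le1$. Let $T$ consist of all sides of pixels, together with the centers of $s$ and $t$, each joined to a corner. Let $R_q$ be the union of the boundaries of the pixels in $\mathcal Q_q^{-1}$. Compatibility gives the required connectivity and intersections.

Add the image frame as one more obstacle, with unary cost above $3(E(\mathcal V)-\min E)$, so that the algorithm never selects it. The unselected obstacles then make up the frame and the boundaries of all pixels $p$ with $\mathcal Q_p\not\subseteq X$. Feasibility is therefore exactly **C2**.

## 3. Algorithm

This section proves Theorem 3. Fix an integer $M\ge4$ and put

$$K=4M^3,\qquad J=32M^5,\qquad C=MJ.$$

Let $G$ be the multigraph on $V$ with one edge $uv$ for each vertex shared by $R_u$ and $R_v$, where $u\ne v$.

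### 3.1. The cost of fixing a set to foreground

Define

$$f(S)=\min_{X\supseteq S}E(X)-\min E,\qquad f(S\mid Y)=f(S\cup Y)-f(Y).$$

The function $f$ is monotone and submodular, vanishes on $\varnothing$, and is computed by maxflow. Supersets of feasible sets are feasible. It thus suffices to approximate $\mathrm{OPT}=\min\{f(S):S\text{ feasible}\}$.

Fixing $Y$ to foreground leaves an instance on $V\setminus Y$ with cost function $f(\cdot\mid Y)$. Suppose $V\setminus Y$ is partitioned into sets $V_j$ with no edges of $G$ between them. Then the remaining energy splits, and

$$f(S\mid Y)=\sum_j f(S\cap V_j\mid Y). \tag{2}$$

Each $V_j$ is itself an instance, and it depends on $Y$ only through the neighbors of $V_j$.

**Normalization** Let $S_0$ be the set of obstacles that separate $s$ from $t$ on their own. Let $X_0$ minimize $E$ over supersets of $S_0$. Every feasible $S$ contains $S_0$, so $f(X_0\mid S)\le f(X_0\mid S_0)=0$. We may therefore fix $X_0$ to foreground without worsening the ratio.

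After this step $E\ge0=E(\varnothing)$, and no single obstacle separates the seeds. Every call of the algorithm begins with this step. For the analysis, fix a feasible $X^*$ with $E(X^*)=f(X^*)=\mathrm{OPT}$.

### 3.2. Packing walks

The *body* $|W|$ of a walk $W=(v_0,\dots,v_k)$ in $G$ is the union of its obstacles. A closed walk is *drawn* in $T$ by joining its successive shared vertices inside the corresponding obstacles. By normalization, all drawings have the same winding number.

This number is a sum of antisymmetric integer labels $\kappa(e)$ on the oriented edges of $G$. To obtain them, choose a root in each obstacle, route each edge between roots through its shared vertex, and count signed crossings with a fixed $s$–$t$ curve. A set $X$ is feasible exactly when all closed walks of $G-X$ have winding number zero.

We use variables $x_v\ge0$ and, for adjacent pairs, $0\le z_{uv}\le\min(x_u,x_v)$. Set

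$$c(x,z)=\sum a_vx_v-\sum w_{uv}z_{uv},\qquad \ell(W)=x_{v_0}+\sum_{i=1}^k(x_{v_i}-z_{v_{i-1}v_i}).$$

Both terms in the following identity are nonnegative:

$$c(x,z)=\int_0^\infty E(\{v:x_v>\theta\})\,d\theta+\sum w_{uv}\bigl(\min(x_u,x_v)-z_{uv}\bigr). \tag{3}$$

For a family of walks, consider the linear program that minimizes $c$ subject to $\ell(W)\ge1$ on the family. We need two kinds of family:

- all paths between two subsets $L,U\subseteq V$;
- all *tours*, meaning closed walks with winding number congruent to $M$ modulo $2M$.

Separation is a shortest path computation in $G$, or in its cover on $V\times\mathbb Z_{2M}$ defined by $\kappa$. The ellipsoid method [11] gives an optimal $(x,z)$ and an optimal dual solution with polynomial support. The latter is a *packing*: weights $\lambda_W\ge0$ that sum to the optimal value and satisfy $c\ge\sum\lambda_W\ell(W)$ for all admissible $(x,z)$.

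At the indicator vector of a set $X$, the length $\ell(W)$ equals the number $r_W(X)$ of maximal runs of $X$ in $v_0,\dots,v_k$. Hence

$$E(X)\ge\sum_W\lambda_Wr_W(X),\qquad f(S)\ge\lambda\{W:W\text{ uses an obstacle of }S\}. \tag{4}$$

Both roundings below rest on one observation. If $b_u-b_v\le x_u-z_{uv}$ and $b_v-b_u\le x_v-z_{uv}$, then the intervals $[b_u-x_u,b_u]$ and $[b_v-x_v,b_v]$ meet, and their overlap has length at least $z_{uv}$.

**Lemma 1.** *We can find a set $Y$ meeting all $L$–$U$ paths such that $f(Y)$ is at most the value of their linear program.*

*Proof.* Let $b_v$ be the least length of a path from $L$ to $v$, or $1$ if there is none. Put $X_\theta=\{v:\theta\in[b_v-x_v,b_v]\}$. The intervals along any $L$–$U$ path cover $[0,1]$, so $X_\theta$ meets the path for all $\theta\in[0,1]$. The observation gives $\int_{\mathbb R}E(X_\theta)\,d\theta\le c(x,z)$. Since $E\ge0$, the best $\theta\in[0,1]$ suffices. ∎

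From now on $\Lambda$ denotes the value of the program for tours. The set $X^*$ meets every tour, so $\Lambda\le\mathrm{OPT}$.

**Lemma 2.** *We can find a feasible $X$ with $E(X)\le(M+3)\Lambda$.*

*Proof.* Put $\tau=1/(M+3)$ and $D=\{v:x_v\ge\tau\}$. For a closed walk let $\ell^\circ(W)=\ell(W)-x_{v_0}$. Let $T_M$ be the preimage of $T$ under $\zeta\mapsto\zeta^M$. This is again a plane graph, with one copy of each seed.

We claim that a closed walk $W$ in $G-D$ with winding number $kM\ne0$ satisfies

$$\ell^\circ(W)\ge|k|(1-3\tau)+2\tau. \tag{5}$$

For $|k|=1$ this follows from $\ell(W)\ge1$. Otherwise we use induction on the number of edges in a drawing.

Lift the drawing to a closed walk of winding number $k$ in $T_M$. Take a shortest contiguous closed subwalk with nonzero winding number. Its proper closed subwalks have winding number zero, and erasing them leaves a simple cycle. So its winding number is $\pm1$.

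In $T$, this subwalk starts in some obstacle $u$ of $W$ and ends, at the same vertex, in an obstacle $v$ at a later position. Splitting there produces a tour $W'$ and a closed walk $W''$ with winding number $(k\mp1)M$ and a shorter drawing. The split adds at most the two steps $u\to v$ and $v\to u$. Therefore

$$\ell^\circ(W)\ge\ell^\circ(W')+\ell^\circ(W'')-2\tau\ge(1-\tau)+(|k|-1)(1-3\tau),$$

which is (5).

Apply (5) to the $M$-fold repetition of any closed walk in $G-D$. Since $1-3\tau=M\tau$, the winding number of that walk is at most $\ell^\circ/\tau$. So there are potentials $b$ with

$$b_u+\kappa(e)-b_v\le(x_u-z_{uv})/\tau$$

for every oriented edge $e$ from $v$ to $u$ in $G-D$. Put $I_v=[b_v-x_v/\tau,b_v]$. Then $I_u+\kappa(e)$ meets $I_v$, with overlap at least $z_{uv}/\tau$.

For uniform $\theta\in[0,1)$, let $X$ consist of $D$ and all $v$ for which $I_v$ meets $\theta+\mathbb Z$. A closed walk in $G-D$ with winding number $k\ne0$ gives a chain of intersecting intervals from $I_{v_0}$ to $I_{v_0}+k$. Such a chain meets $\theta+\mathbb Z$, so $X$ is feasible.

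The expected energy is $c(x',z')$, where $x'_v=\min(x_v/\tau,1)$ and $z'_{uv}=\Pr[u,v\in X]$. If $u,v\notin D$ then $z'_{uv}\ge z_{uv}/\tau$. Otherwise $z'_{uv}=\min(x'_u,x'_v)$. Each term of (3) thus grows by a factor of at most $1/\tau$. There are only linearly many outcomes, and we take the best. ∎

### 3.3. Cheap separators

In the rest of Section 3, a tour means one in the support of the optimal packing $\lambda$. We may assume $\Lambda>0$.

The body of a tour $W$ separates $s$ from $t$. Let $O(W)$ be the vertex set of the component of $t$ in $T-|W|$. Write $W\prec W'$ if $O(W)$ contains $O(W')$ and all vertices of $|W'|$.

Tours with disjoint bodies are comparable. Indeed, a path from $t$ to $s$ meets one body first, say $|W'|$, which then lies in $O(W)$. If $|W|$ also lay in $O(W')$, a path from $s$ to the nearer body would put $s$ in $O(W)$ or $O(W')$. So $|W|$ avoids $O(W')$, and $O(W')\subseteq O(W)$.

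For each pair $W\prec W'$, apply Lemma 1 with

$$L=\{v:R_v\text{ has a vertex outside }O(W)\},\qquad U=\{v:R_v\text{ meets }O(W')\}.$$

Every $L$–$U$ path has a minimal $L$–$U$ subpath. Each obstacle on that subpath meets $O(W)$ and has a vertex outside $O(W')$. We discard all other obstacles from the separator and call the result $Y(W,W')$.

**Pieces** A *stretch* of a tour is a sequence of cyclically consecutive positions, going around at most once. A *piece* is one of the following:

- a single vertex of $T$;
- the body of a stretch of a tour;
- the body of a subpath of a path in one of the $L$–$U$ packings just computed.

There are polynomially many pieces. A walk is *clear* if it uses no obstacle of $X^*$. A piece is clear if it is a single vertex or comes from a clear walk. Two tours are *linked* if some clear piece meets both bodies. In particular, tours with intersecting bodies are linked.

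**Levels** For the analysis, take a largest family of pairwise unlinked tours, ordered as $W_1\prec\dots\prec W_m$. The *level* of a vertex of $T$ is the number of sets $O(W_i)$ containing it.

The body $|W_i|$ lies on level $i-1$. It meets every connected subgraph that has both a level below $i$ and a level at least $i$. Consequently,

$$\text{the levels in a clear piece differ by at most one.} \tag{6}$$

Put $Y_i=Y(W_i,W_{i+1})$.

**Lemma 3.** $\sum_{i=1}^{m-1}f(Y_i\mid X^*)\le2\,\mathrm{OPT}$.

*Proof.* Let $L_i$ be the set of obstacles having a vertex of level below $i$, and $U_i$ the set of those having a vertex of level at least $i$. Then $Y_i\subseteq L_{i+1}\cap U_i$, and $Y_i$ separates $L_i$ from $U_{i+1}$. Put $A_i=X^*\cap L_i$ and $B_i=X^*\cap U_i$.

Each path in the packing for $Y_i$ has an $L_i$–$U_{i+1}$ subpath inside $L_{i+1}\cap U_i$. By (6) this subpath is not clear. Lemma 1 and (4) give $f(Y_i)\le f(A_{i+1}\cap B_i)$.

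Write $Y=Y_i$, $A=A_i$ and $B=B_{i+1}$. Using (2) for the equality, and submodularity and monotonicity elsewhere,

$$
\begin{aligned}
f(Y\mid X^*)&\le f(A\cup Y)-f(A)\\
&=f(Y)+f(A\cup B\cup Y)-f(B\cup Y)-f(A)\\
&\le f(Y)+f(A\cup B)-f(B)-f(A)\\
&\le f(A_{i+1}\cap B_i)+f(A_{i+1}\cup B_i)-f(B)-f(A)\\
&\le f(A_{i+1})-f(A_i)+f(B_i)-f(B_{i+1}).
\end{aligned}
$$

The sum telescopes to at most $2f(X^*)$. ∎

### 3.4. Marking the tours

A *mark* on a tour is one of its positions. A position may carry several marks.

**Lemma 4.** *Each tour $W$ can be given $n_W\le C$ marks so that:*

*(a) at most $r_W(X^*)$ of its marks lie on obstacles outside $X^*$;*

*(b) $\sum_W\lambda_Wn_W\ge(M-1)\Lambda$;*

*(c) for each $a$, the tours whose least level is $a$, and their marks, can be computed in polynomial time from a* hint *consisting of $O(J)$ tours, pieces and bits.*

*Proof.* We will ensure that no clear stretch carries two marks. This gives (a), because $W$ meets $X^*$ and has at most $r_W(X^*)$ maximal clear stretches.

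We treat each $a$ separately. The hint lists those of $W_a,\dots,W_{a+M}$ that exist. They determine which tours have least level $a$, and which of these reach level $a+M$.

A tour that reaches level $a+M$ meets each of $|W_{a+1}|,\dots,|W_{a+M}|$. For each of these bodies, mark one position whose obstacle meets it. Two marks on a clear stretch would link two of the $W_i$. Such a tour gets $M$ marks, which is enough for (b).

Let $\mathcal C$ be the set of the remaining tours with least level $a$, and assume it is nonempty. By (6), its members can be linked to $W_i$ only for $a\le i\le a+M+1$. Since the family $W_1,\dots,W_m$ is largest,

$$\mathcal C\text{ contains at most }M+2\text{ pairwise unlinked tours.} \tag{7}$$

It remains to mark $\mathcal C$ with total weight at least $(M-1)\lambda(\mathcal C)$.

**A coordinate from $s$ to $t$** Each $W\in\mathcal C$ has $M$ lifts to $T_M$, one for each lift of its first obstacle. Each lift is closed and has odd winding number, so its body separates $s$ from $t$. Give each lift weight $\lambda_W$. The total weight is $\Omega=M\lambda(\mathcal C)$.

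For a vertex $p$ of $T_M$, let $\omega^-(p)$ be the weight of the lifts that avoid $p$ and separate it from $s$ in $T_M$. Let $\omega^+(p)$ be $\omega^-(p)$ plus the weight of the lifts containing $p$. The interval $I(p)=[\omega^-(p),\omega^+(p)]$ is invariant under the rotations of $T_M$, so it is also defined for vertices of $T$.

We have $I(s)=\{0\}$ and $I(t)=\{\Omega\}$. Adjacent vertices $p,q$ satisfy $\omega^-(q)\le\omega^+(p)$, so their intervals meet. Hence $I(A)=\bigcup_{p\in A}I(p)$ is an interval for every connected subgraph $A$ of $T$. If a connected subgraph $\tilde A$ of $T_M$ projects onto $A$, then

$$\text{the lifts meeting }\tilde A\text{ have weight at least the length of }I(A). \tag{8}$$

To see this, take $p,q\in\tilde A$ with $I(A)=[\omega^-(p),\omega^+(q)]$. A lift counted in $\omega^+(q)$ either meets $\tilde A$ or is also counted in $\omega^-(p)$.

Divide $[0,\Omega]$ into $J$ equal closed *cells*. A cell is *covered* if it lies in $I(A)$ for some clear piece $A$.

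**Case 1: at most $J/M$ cells are uncovered** Choose a clear piece for each covered cell and form their union. While the body of some clear stretch meets two components of the union, add it. This uses at most $2J$ pieces, which we put in the hint, and leaves at most $J$ components. Since $X^*$ is feasible, each component has $M$ disjoint lifts.

Fix one lift of each $W\in\mathcal C$. For every lifted component that it meets, mark one position where it does so. Then $n_W\le MJ$.

Suppose a clear stretch carried two marks. It cannot meet two different components, by construction. So its lift meets two different lifts of one component. The stretch and that component then contain a closed walk with nonzero winding number, contradicting the feasibility of $X^*$.

By rotational symmetry, the number of lifts of a component met by one lift of $W$ equals the number of lifts of $W$ meeting one lift of the component. Summing (8) over the components gives

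$$\sum_{W\in\mathcal C}\lambda_Wn_W\ge(1-1/M)\,\Omega=(M-1)\lambda(\mathcal C).$$

**Case 2: more than $J/M=8MK$ cells are uncovered** The hint records which cells these are. Call their left endpoints *posts*. The interval of a clear piece never contains two posts.

Whenever $I(|W|)$ contains at least $K$ posts, take the first $K$. For each of them, mark a position $v$ of $W$ such that $I(R_v)$ contains it. The other tours of $\mathcal C$ get no marks. No clear stretch carries two marks.

Form $2M$ disjoint groups of $4K$ consecutive posts. The *span* of a group runs from its first post to its last. Tours whose intervals lie in different spans are unlinked. Since $2M>M+2$, statement (7) gives a span that contains $I(|W|)$ for no $W\in\mathcal C$.

Let $[\theta,\theta']$ run from post number $K$ to post number $3K+1$ of that group. Its length is at least $2K\Omega/J$. If $W\in\mathcal C$ and $I(|W|)$ meets $[\theta,\theta']$, then $I(|W|)$ also leaves the span. It therefore contains $K$ posts, and $W$ is marked.

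Take a simple $s$–$t$ path in $T$, and a minimal subpath $A$ with $I(A)\supseteq[\theta,\theta']$. By minimality, and because adjacent intervals meet, $I(p)$ meets $[\theta,\theta']$ for every $p\in A$. So all tours of $\mathcal C$ whose bodies meet $A$ are marked. By (8) their weight is at least $2K\Omega/(JM)$. Thus

$$\sum_{W\in\mathcal C}\lambda_Wn_W\ge\frac{2K^2}{J}\,\lambda(\mathcal C)=M\lambda(\mathcal C).\qquad∎$$

By (a) and (4), the marks outside $X^*$ have total weight at most OPT. If $(M-1)\Lambda>2\,\mathrm{OPT}$, then (b) puts most of the weight inside $X^*$.

### 3.5. From marks to a foreground set

A majority by weight need not be a majority by cost, and $f$ is not additive. The next lemma bridges this gap.

**Lemma 5.** *Given any instance and rational weights $\nu\ge0$ on its obstacles, put $h(\sigma)=\max_S(\nu(S)-\sigma f(S))$. In polynomial time we can compute a list of sets such that, for every $X\subseteq V$, some listed $D$ satisfies*

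$$2f(D\cap X)-f(D)\ \ge\ \max\Bigl\{0,\ \frac{\nu(V)-2\nu(V\setminus X)-h(C)}{C}\Bigr\}.$$

*Proof.* For $\sigma>0$, a minimizer of $E(S)-\nu(S)/\sigma$ attains $h(\sigma)$, because $\nu\ge0$. Parametric maxflow [10] gives values $C=\sigma_1>\dots>\sigma_{k+1}=0$ and sets $D_1\subseteq\dots\subseteq D_k$ such that $D_i$ attains $h$ on $[\sigma_{i+1},\sigma_i]$. We list these sets and $D_0=\varnothing$. The slope of $h$ on that interval is $-f(D_i)$, so

$$\sum_{i=1}^k(\sigma_i-\sigma_{i+1})f(D_i)=\nu(V)-h(C).$$

Put $d_i=f(D_i)-f(D_i\cap X)$ and $S_i=D_{i-1}\cup(D_i\cap X)$. Submodularity, followed by the optimality of $D_i$ at $\sigma_i$, gives

$$d_i-d_{i-1}\le f(D_i)-f(S_i)\le\nu(D_i\setminus S_i)/\sigma_i.$$

The sets $D_i\setminus S_i$ are disjoint and avoid $X$. Hence

$$\sum_{i=1}^k(\sigma_i-\sigma_{i+1})d_i=\sum_{i=1}^k\sigma_i(d_i-d_{i-1})\le\nu(V\setminus X).$$

Now average $2f(D_i\cap X)-f(D_i)=f(D_i)-2d_i$ with weights $(\sigma_i-\sigma_{i+1})/C$. The bound $0$ is attained by $D_0$. ∎

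### 3.6. Improving a given algorithm

Set

$$\eta=\frac1{4MC},\qquad N=\frac{2(M+3)}{\eta},\qquad \beta=\frac{(M+3)(2+1/M)}{M-1}.$$

Let $\mathcal A$ be an α-approximation for all obstacle instances, where $2\le\alpha\le M+3$. We use it to build an algorithm $\mathcal A'$.

Each separator $Y=Y(W,W')$ defines a partition $(V^-,Y,V^+)$ of $V$, where $V^-$ is the set reachable from $L\setminus Y$ in $G-Y$. These partitions are the *states*, together with a source $(\varnothing,\varnothing,V)$ and a sink $(V,\varnothing,\varnothing)$.

There is an arc from $(V^-,Y,V^+)$ to $(V'^-,Y',V'^+)$ if $V^-\subseteq V'^-$ and $V^+\supseteq V'^+$. Its *block* is $V^+\cap V'^-$. All outside neighbors of the block lie in $Y\cup Y'$, so the block is an instance with cost $f(\cdot\mid Y\cup Y')$.

> **Algorithm $\mathcal A'$**
>
> 1. Normalize. Compute the tours, the solution of Lemma 2, the pieces and the states.
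> 2. For each arc and each list of at most $N+1$ possible hints:
>    - Compute the corresponding marks, skipping lists for which the rules of Lemma 4 are undefined.
>    - For each tour $W$ lying in the block, let each of its marks add $\lambda_W$ to the weight $\nu$ of the marked obstacle.
>    - Apply Lemma 5 to the block. For each listed $D$, fix $D$ to foreground and complete the block's solution with $\mathcal A$.
> 3. Let $Z$ be the cheapest block solution found for an arc. Give the arc length $f(Y'\mid Y)+f(Z\mid Y\cup Y')$.
> 4. Find a shortest source–sink path and take the union of its separators and block solutions. Return this set or the solution of Lemma 2, whichever is cheaper.

Along a source–sink path, an obstacle that lies in no separator must pass from $V^+$ to $V^-$, and so lies in a block. A walk avoiding the separators stays in one block. The union in step 4 is therefore feasible. By submodularity, its cost is at most the length of the path.

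**Lemma 6.** *$\mathcal A'$ is a $\max(\beta,\alpha-\eta)$-approximation.*

*Proof.* If $(M-1)\Lambda\le(2+1/M)\mathrm{OPT}$, Lemma 2 gives ratio $\beta$. Assume the opposite. We exhibit a short source–sink path.

By Lemma 3, there is a residue class modulo $N$ such that the union $Y$ of the $Y_i$ with $i$ in this class satisfies

$$f(Y\mid X^*)\le2\,\mathrm{OPT}/N. \tag{9}$$

The corresponding states form a path. Indeed, for $i<i'$,

$$V_i^-\cup Y_i\subseteq L_{i+1}\subseteq L_{i'}\subseteq V_{i'}^-\cup Y_{i'},$$

and $Y_{i'}\subseteq U_{i+1}$ avoids $V_i^-$.

Earlier separators lie in $V_i^-\cup Y_i$, and later ones lie in $Y_i\cup V_i^+$. So by (2), the first terms of the arc lengths add up to exactly $f(Y)$. The blocks $V_j$ of the path partition $V\setminus Y$. Their cost functions $f_j$ are the restrictions of $f(\cdot\mid Y)$.

The obstacles in the block between $Y_i$ and $Y_{i'}$ have all their levels in $[i,i']$. Every block, including the first and last, thus involves at most $N+1$ levels. Hence step 2 tries the correct hints for each block.

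Let $\nu$ be the resulting weights on all blocks together. They count the marks of Lemma 4 on the tours avoiding $Y$. Lemma 4 and (4) give

$$\nu(V)\ge(M-1)\Lambda-Cf(Y),\qquad \nu(V\setminus X^*)\le\mathrm{OPT},$$

and, for every $S$,

$$\nu(S)\le Cf(S)\le Cf(Y)+Cf(S\mid Y).$$

Let $h_j$ be the function of Lemma 5 for block $j$. The last inequality and (2) imply $\sum_jh_j(C)\le Cf(Y)$.

Put $X_j=X^*\cap V_j$. Let $D_j$ be the set that Lemma 5 provides for $X_j$, and put $g_j=2f_j(D_j\cap X_j)-f_j(D_j)\ge0$. Then

$$\sum_jg_j\ge\frac{(M-1)\Lambda-2\,\mathrm{OPT}}C-2f(Y)\ge4\eta\,\mathrm{OPT}-2f(Y).$$

Since the $g_j$ are nonnegative, it follows that

$$f(Y)+\sum_jg_j\ge2\eta\,\mathrm{OPT}. \tag{10}$$

The set $X_j$ is feasible for its block. The block solution $Z_j$ therefore satisfies

$$f_j(Z_j)\le f_j(D_j)+\alpha f_j(X_j\mid D_j)\le f_j(D_j)+\alpha\bigl(f_j(X_j)-f_j(D_j\cap X_j)\bigr)\le\alpha f_j(X_j)-g_j.$$

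Finally, $\sum_jf_j(X_j)=f(X^*\mid Y)=\mathrm{OPT}+f(Y\mid X^*)-f(Y)$. The path has length at most

$$\alpha\,\mathrm{OPT}+\alpha f(Y\mid X^*)-(\alpha-1)f(Y)-\sum_jg_j.$$

By (9) and (10), this is at most $(\alpha+\eta-2\eta)\mathrm{OPT}$. ∎

*Proof of Theorem 3.* Lemma 2 gives ratio $M+3$. After $(M+1)/\eta$ applications of Lemma 6 the ratio is $\beta=2+O(1/M)$. Choose $M=O(1/\varepsilon)$ with $\beta\le2+\varepsilon$.

On input of size $n'$, each call makes $(n')^{O(NJ)}$ recursive calls. The coefficients of all subinstances are signed sums of the original ones. The recursion depth is polynomial in $M$, so the total time is $(n')^{\mathrm{poly}(1/\varepsilon)}$. ∎

## 4. Lower bounds

### 4.1. Proof of Theorem 2

Consider a formula

$$\Phi=\bigwedge_{j=1}^m\ \bigvee_{i=0}^{a-1}\Phi_{ji},$$

where each term $\Phi_{ji}$ is a conjunction of variables from $y_1,\dots,y_k$. Variable $y_v$ has a positive integer weight $\gamma_v$, and we seek a satisfying assignment of least weight.

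Vertex Cover is the case $a=2$ with one variable per term. For unrestricted $a$ and unit weights, Dinur and Safra [6] proved that approximation within $2^{\log^{1-\varepsilon}|\Phi|}$ is NP-hard for every $\varepsilon\in(0,1)$. Clauses can be given equal numbers of terms by repetition.

**The ladder** Put $h=\delta+1$ and $H=2h(a-1)+\delta$. The *ladder* consists of $a$ horizontal *lanes* and $m+1$ vertical *rungs*:

- Lane $i$ occupies rows $2hi+1,\dots,2hi+\delta$ and runs from the first rung through the last.
- Rungs $0,\dots,m$ are placed from left to right. Each has width $\delta$ and occupies rows $1,\dots,H$. Rung 0 starts in column 1.

Each occurrence of a variable in clause $j$ gets its own column between rungs $j-1$ and $j$. These columns are at distance at least 3 from one another and from the rungs. If the occurrence is in $\Phi_{ji}$, its *gate* consists of the $\delta$ pixels of lane $i$ in that column. The seeds are the lower left pixels of rungs $0$ and $m$.

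**The nets** For each variable we build a set of pixels, its *net*, with three properties.

- **N1** The nets are disjoint, and each meets the ladder exactly in the gates of its variable.
- **N2** Each net is connected by steps of $\ell_\infty$-length at most $\rho$.
- **N3** Call a pixel a *wall* if it is in neither the ladder nor a net. A net pixel outside the ladder that is 4-adjacent to the ladder has only one 4-neighbor that is not a wall.

The image is the smallest rectangle containing the ladder and the rows and columns named below.

*Nets for $\rho>\delta$.* The net of $y_v$ contains its gates and all of row $-hv-1$. For each gate, in column $c$ say, it also contains the pixels $(c,hr)$ with $-k\le r\le2a-2$.

Rows divisible by $h$ are neither lane rows nor of the form $-hv-1$, which gives N1. Steps of length $h\le\rho$ give N2. For $r\ge0$, the pixel $(c,hr)$ has one neighbor in a lane and three wall neighbors, which gives N3.

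*Nets for $a=2$ and any $\rho\ge1$.* Call a pixel even or odd according to the sum of its coordinates. The net of $y_v$ contains its gates and the following strips:

- the odd pixels of rows $-2v-1$ and $-2v$;
- the odd pixels of rows $H+2v+1$ and $H+2v+2$;
- the even pixels of columns $-2v-1$ and $-2v$;
- for a gate in column $c$ of lane 0, the even pixels of columns $c,c+1$ in rows at most $0$;
- for a gate in column $c$ of lane 1, the even pixels of columns $c,c+1$ in rows above $H$.

Parallel strips are disjoint and crossing strips have opposite parities, which gives N1. Each strip is diagonally connected, crossing strips contain adjacent pixels, and each gate is 8-adjacent to its strip. This gives N2. The pixels in N3 are even pixels of rows $0$ and $H+1$. Their 4-neighbors outside the ladder are odd pixels of rows $-1,0,H+1,H+2$, which are walls.

**The energy** Let $\Gamma=1+\sum_v\gamma_v$. Each wall pixel costs $\Gamma$ in the foreground, and one chosen pixel of the net of $y_v$ costs $\gamma_v$. Two pixels of the same net at distance at most $\rho$ pay $\Gamma$ if their labels differ. All other terms are zero, so $\min E=0$.

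Given a satisfying assignment, take the nets of the true variables and all ladder pixels outside the gates. The energy equals the weight of the assignment. A path along the left columns of the rungs and the bottom rows of satisfied lanes verifies **C2**.

Conversely, let $X$ satisfy **C2** with $E(X)<\Gamma$. It contains no wall, and by N2 it contains each net entirely or not at all. This defines an assignment of weight $E(X)$.

Since $p\in\mathcal Q_p$, the set $X$ contains a simple 4-connected $s$–$t$ path. By N3 this path stays in the ladder. Between rungs $j-1$ and $j$ it traverses some lane and meets all the gates there. So clause $j$ is satisfied.

A solution with $E(X)\ge\Gamma$ can be replaced by the all-true assignment. The reduction thus preserves approximation ratios. For fixed $\delta$, the number of pixels is polynomial in $|\Phi|$. The second construction proves (a), and the first proves (b). ∎

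### 4.2. The worst case of DijkstraGC

DijkstraGC [17] runs Dijkstra's algorithm with one stored path per pixel. The label of a pixel is the least energy of a segmentation containing its path.

**Theorem 4.** *On **P2**$(1,1)$, DijkstraGC can return a solution whose energy is $\Omega(\sqrt n)$ times the optimum, whichever seed it starts from.*

*Proof.* Use the second construction with clauses $y_j\vee y_{m+1}$ for $j=1,\dots,m$, where $m\ge2$. Give $y_{m+1}$ weight 2 and the other variables weight 1. The optimum is 2, and $n=O(m^2)$.

Deleting the gates splits the ladder into connected parts $P_0,\dots,P_m$, where $P_j$ contains rung $j$. We claim that all pixels of $P_j$ receive label $j$, with stored paths that use exactly the gates of $y_1,\dots,y_j$.

This holds for $j=0$. Suppose it holds for $j-1$. A stored path that avoids walls can enter $P_j$ only through a gate of clause $j$. The gate of $y_j$ gets label $j$, and the other gate gets label $j+1$. Label $j$ spreads through all of $P_j$ before the second gate is scanned, which proves the claim.

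The algorithm therefore returns energy $m$. The argument from $t$ is symmetric. ∎

## 5. Conclusions and Future Work

For two seeds on a 2D grid with a square brush, the approximability of the connectivity prior changes at $\rho=\delta$. Up to that radius the threshold is 2, given the hardness of Vertex Cover [13, 15]. With one more pixel of range, no constant factor is possible unless P = NP. Thus the width parameter, which was introduced to avoid one-pixel connections, also determines how large a neighborhood can be handled with a constant guarantee.

These are worst-case statements. The hard instances use freely chosen weights, and they do not contradict the good behavior of DijkstraGC on photographs. The exponent in our running time is also far too large for interactive use.

Two questions remain open here: whether factor $2+\varepsilon$ is possible with an exponent independent of $\varepsilon$, and whether the threshold stays at 2 when several clicks are optimized jointly.
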